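# Exact Convergence Criteria for a Non-monotone Self-adaptive Trust Region Method with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Yang and Zhou studied a non-monotone trust region method with scalar Hessian models and showed that $\liminf\|g_k\|=0$ when the level set and the Hessian are bounded. For a positive acceptance threshold, we remove both assumptions: it is enough that the objective be continuously differentiable and bounded below. We then allow any non-monotone term, of any memory, that is a monotone sublinear function of the past values, commutes with adding constants, and is at least the current value. We determine exactly which of these terms give convergence, both without a bounded level set (in dimension at least two) and with one (in every dimension). Among terms of bounded memory, those that work without a bounded level set are exactly those eventually dominated by a term of the kind used by Yang and Zhou. The classical maximum term is not one of them.

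**Keywords-** *Armijo-type line search, global convergence, necessary and sufficient condition, non-monotone strategy, trust region method*

## I. INTRODUCTION

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. An Armijo-type line search shortens a step $d_k$ until

$$f(x_k+\alpha d_k)\le D_k+\zeta\alpha g_k^Td_k. \tag{2}$$

A trust region method with a simple quadratic model obtains $d_k$ from

$$\min\ q_k(d)=f_k+g_k^Td+\tfrac12\gamma_k\|d\|^2\quad s.t.\quad \|d\|\le\Delta_k, \tag{3}$$

and compares $D_k-f(x_k+d_k)$ with the predicted reduction. Both methods are monotone when $D_k=f_k$.

In 1986, Grippo et al. [2] took $D_k$ to be

$$f_{l(k)}=\max_{0\le j\le m_k}f_{k-j},\qquad m_0=0,\quad 0\le m_{k+1}\le m_k+1, \tag{4}$$

with $m_k\le M$. In 2004, Zhang and Hager [3] used the average

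$$C_k=C_{k-1}+(f_k-C_{k-1})/Q_k,\qquad Q_k=\eta_{k-1}Q_{k-1}+1, \tag{5}$$

where $C_0=f_0$, $Q_0=1$ and $\eta_k\in[0,1]$. In 2012, Ahookhosh et al. [4] proposed

$$D_k=\eta_kf_{l(k)}+(1-\eta_k)f_k. \tag{6}$$

Yang and Zhou [1] combined (2), (3) and (6) with a self-adaptive radius, for $m_k\le M$ and $\eta_k\le\eta_{\max}<1$. Their main result, Theorem 3.10, gives $\liminf\|g_k\|=0$ when $f$ is twice continuously differentiable, the level set is bounded, and the true and model Hessians are bounded.

Weaker hypotheses are known for particular terms. For (4), Dai [5] assumed a lower bound on $f$ and a Lipschitz gradient. For proximal gradient methods, Kanzow and Mehlitz [6] treated (4) under uniform continuity of the objective. De Marchi [7] and Kanzow and Lehmann [8] treated averages under a locally Lipschitz gradient, and Jia and Wang [9] recently did the same for (4). Convergence of the iterates under the Kurdyka–Łojasiewicz (KL) property is studied in [8–11]. The general frameworks [12, 13] give sufficient conditions in terms of the excess $D_k-f_k$ along a run. Closest to our basic estimate is the work of Ulbrich [14]. He used the larger of $f_k$ and an average with weights bounded away from zero, and showed that a fixed fraction of every predicted reduction is retained.

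Our purpose is to find conditions on the term that are necessary as well as sufficient. To each term in the class described in Section 2 we attach two sequences that do not depend on $f$. The number $W_i$ is the permanent effect of one unit decrease at iteration $i$. The number $U_k$ is the accumulated effect of a unit decrease at every iteration. With a positive acceptance threshold, we prove the following.

- For $n\ge2$, the method gives $\liminf\|g_k\|=0$ for all $C^1$ functions bounded below **if and only if** $\liminf W_i>0$. Sufficiency holds for every $n$. The term of [1] has $W_i\ge(1-\eta_{\max})^M$, so the theorem of [1] needs neither a bounded level set nor second derivatives.
- For every $n$, the method gives $\liminf\|g_k\|=0$ for all $C^1$ functions with a bounded level set **if and only if** $\sup U_k=\infty$.

To our knowledge both criteria are new. For terms of type (5), or of bounded memory, that satisfy the first criterion, we also show that the iterates converge whenever they have an accumulation point with the KL property. Unlike [8, 9], this uses no Lipschitz condition, although those papers cover composite problems and we do not.

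Section 2 presents the class of terms and the algorithm. Section 3 proves the two criteria and their consequences, and Section 4 concludes.

## II. THE TRUST REGION METHOD WITH A GENERAL NON-MONOTONE TERM

By a *term* we mean a sequence of maps $R_k:R^{k+1}\to R$, $k\ge0$, with these properties:

(R1) $R_k(v_0,\dots,v_k)$ is nondecreasing in each variable and is at least $v_k$.

(R2) Adding a constant to all variables adds that constant to $R_k$.

(R3) $R_k$ is sublinear, that is, convex and positively homogeneous.

For a longer sequence $v$, we write $R_k(v)$ for $R_k(v_0,\dots,v_k)$. Note that $R_k(v)\le\max_{j\le k}v_j$. The term has *memory* $M$ if each $R_k$ depends only on its last $M+1$ variables.

Formulas (4) and (6) define terms for any prescribed $m_k$, bounded or not, and any $\eta_k\in[0,1]$. So does Ulbrich's rule. We identify (5) with the term $\max\{f_k,C_k\}$. The two agree along a run, since $f_{k+1}\le C_k$ implies $f_{k+1}\le C_{k+1}$.

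For a nonnegative sequence $u$, define the *response* $Y(u)$ by

$$Y_0(u)=0,\qquad Y_{k+1}(u)=R_k(Y(u))-u_k. \tag{7}$$

Let $\mathbf 1^i$ equal $1$ at index $i$ and $0$ elsewhere, and let $\mathbf 1=(1,1,\dots)$. By (R1), $Y_k(\mathbf 1^i)$ is $0$ for $k\le i$, equals $-1$ for $k=i+1$, and is nondecreasing and nonpositive afterwards. We may therefore define

$$W_i=-\lim_{k\to\infty}Y_k(\mathbf 1^i)\in[0,1],\qquad U_k=-Y_k(\mathbf 1). \tag{8}$$

**Algorithm 2.1**

Step 1. Choose $x_0$, $\Delta_0>0$, $0<\mu_1<\mu_2<1$, $0<c_2<1<c_1$, $\beta,\zeta,\varepsilon\in(0,1)$ and $\delta,\sigma>0$. Put $\gamma_0=\theta_0=1$ and $k=0$.

Step 2. Terminate if $g_k=0$.

Step 3. Let $d_k=-\min\{1/\gamma_k,\Delta_k/\|g_k\|\}g_k$, which solves (3). Put $D_k=R_k(f_0,\dots,f_k)$ and

$$\rho_k=\frac{D_k-f(x_k+d_k)}{q_k(0)-q_k(d_k)}.$$

Step 4. If $\rho_k\ge\mu_1$, take $s_k=d_k$. Put $\theta_{k+1}=c_1\theta_k$ when $\rho_k>\mu_2$, and $\theta_{k+1}=\theta_k$ otherwise. Then go to Step 6.

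Step 5. Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies (2). Take $s_k=\alpha_kd_k$ and $\theta_{k+1}=c_2\theta_k$.

Step 6. Put $x_{k+1}=x_k+s_k$ and $\varphi=f_k-f_{k+1}+g_{k+1}^Td_k$. Let $\gamma_{k+1}$ be $2\varphi/\|d_k\|^2$ if $\varphi>0$, and $2\delta/\|d_k\|^2$ otherwise. Replace it by $\sigma$ if it lies outside $(\varepsilon,1/\varepsilon)$. Put $\Delta_{k+1}=\theta_{k+1}\|g_{k+1}\|/\gamma_{k+1}$, increase $k$, and return to Step 2.

With the term (6), this is the algorithm of [1]. That paper also lists $\mu_1=0$, for which its theorem is false (Remark 3.12).

All our positive results remain true for any choice of $D_k$ in $[f_k,R_k(f_0,\dots,f_k)]$, since their proofs use only these two bounds. In particular, they cover adaptively chosen $\eta_k\le\eta_{\max}$ and $m_k\le M$ in (6).

Put $\gamma_-=\min\{\varepsilon,\sigma\}<1$ and $\gamma_+=\max\{1/\varepsilon,\sigma\}>1$. Then

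$$\gamma_-\le\gamma_k\le\gamma_+,\qquad d_k=-\frac{\min\{1,\theta_k\}}{\gamma_k}\,g_k. \tag{9}$$

The formula for $d_k$ holds for $k\ge1$, and also for $k=0$ if $\|g_0\|\le\Delta_0$. Since $\gamma_k\|d_k\|\le\|g_k\|$,

$$\tfrac12\|g_k\|\|d_k\|\le q_k(0)-q_k(d_k)\le\|g_k\|\|d_k\|. \tag{10}$$

Finally, we write

$$s_k=-t_kg_k,\qquad e_k=\|g_k\|\|s_k\|=t_k\|g_k\|^2,$$

where $0<t_k\le1/\gamma_-$.

## III. CONVERGENCE ANALYSIS

We use two assumptions.

(H0) $f$ is continuously differentiable and bounded below.

(H1) $f$ is continuously differentiable and $\{x: f(x)\le f(x_0)\}$ is bounded.

Clearly (H1) implies (H0), which is in force throughout. We consider runs that do not terminate, and put

$$\Gamma=f_0-\inf f,\quad c=\min\{\tfrac{\mu_1}2,\zeta\},\quad \kappa=\tfrac12(1-\max\{\zeta,\mu_2\}),\quad c_*=\frac{\beta c_2\gamma_-}{\gamma_+}.$$

**Lemma 3.1.** The algorithm is well defined, $f_k\le f_0$, and

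$$f_{k+1}\le D_k-ce_k. \tag{11}$$

*Proof.* The line search is finite because $D_k\ge f_k$ and $g_k^Td_k<0$. Inequality (11) follows from (10) in Step 4 and from (2) in Step 5. As $D_k\le\max_{j\le k}f_j$, induction gives $f_k\le f_0$. ∎

Call $t\in(0,1]$ *safe at $k$* if $\|\nabla f(x_k-t'g_k)-g_k\|\le\kappa\|g_k\|$ for all $t'\in[0,t]$.

**Lemma 3.2.** (a) If $t$ is safe at $0,\dots,K$, then $t_k\ge c_*t$ for $1\le k\le K$.

(b) Suppose that $\inf\|g_k\|>0$. If $\{x_k\}$ is bounded or $\nabla f$ is uniformly continuous, then $\inf e_k>0$.

*Proof.* (a) For $0<t'\le t$ we have

$$f(x_k-t'g_k)\le D_k-(1-\kappa)t'\|g_k\|^2,$$

and $1-\kappa>\max\{\zeta,\mu_2\}$. Hence every trial step $-t'g_k$ with $t'\le t$ satisfies (2). If $d_k$ is such a step, then $\rho_k>\mu_2$ by (10).

By (9), $\theta_k$ can therefore decrease at an iteration $k\ge1$ only if $\theta_k>\gamma_-t$. Since $\theta_1\ge c_2$, we obtain $\theta_k\ge c_2\gamma_-t$ for $1\le k\le K$. Thus $t_k\ge\min\{c_2\gamma_-t/\gamma_+,\beta t\}\ge c_*t$.

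(b) In either case there is $r>0$ such that $\|\nabla f(x_k+s)-g_k\|\le\kappa\|g_k\|$ for all $k$ and all $\|s\|\le r$. A step of length $r$ along $-g_k$ lowers $f$ by at least $r\|g_k\|/2$, so $\|g_k\|\le2\Gamma/r$. Hence $\min\{1,r^2/(2\Gamma)\}$ is safe at every $k$, and (a) applies. ∎

**Lemma 3.3.** The response $Y(u)$ is nonpositive, and is nonincreasing and sublinear in $u$. For nonnegative $u,u'$,

$$Y_k(u+u')\ge Y_k(u)-\sum_{j<k}u'_j. \tag{12}$$

Along a run of Algorithm 2.1,

$$f_N\le f_0+cY_N(e)\le f_0-c\sum_{i<N}W_ie_i\qquad\text{for all }N. \tag{13}$$

*Proof.* The properties of $Y$ follow by induction in (7). Monotonicity uses (R1), sublinearity uses (R1) and (R3), and (12) uses (R1) and (R2). The same induction applied to (11) gives $f_N-f_0\le Y_N(ce)=cY_N(e)$.

Since $Y_N$ depends only on $e_0,\dots,e_{N-1}$, sublinearity yields

$$Y_N(e)\le\sum_{i<N}e_iY_N(\mathbf 1^i).$$

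Finally, $Y_N(\mathbf 1^i)\le-W_i$ for $i<N$, because this quantity increases to its limit. ∎

Sublinearity bounds the joint response to several decreases only from above. For necessity we need a bound from below. The difficulty is that the recovery from one decrease may rely on values that an earlier decrease has lowered.

**Lemma 3.4.** Suppose that $\liminf W_i=0$, and let $A\ge1$ be an integer. Then there are indices $a_1\ge A$ and $a_{j+1}\ge a_j+A$ such that $Y(\sum_j\mathbf 1^{a_j})$ is bounded.

*Proof.* Choose integers $A\le i_1<N_1<i_2<N_2<\cdots$ with

$$i_{p+1}\ge N_p+A,\qquad Y_{N_p}(\mathbf 1^{i_p})\ge-2^{-p}.$$

Given $z=(z_0,\dots,z_{i_p})$, continue it by the recursion (7) with $u=\mathbf 1^{i_p}$, and let $T_p(z)$ be the value reached at time $N_p$. The map $T_p$ is convex and nondecreasing, and it commutes with adding constants. A subgradient $\pi^p$ of $T_p$ at $0$ is therefore a probability vector. As $T_p(0)\ge-2^{-p}$,

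$$T_p(z)\ge-2^{-p}+\sum_j\pi^p_jz_j. \tag{14}$$

We shall select infinitely many $p$ and take the corresponding $i_p$ as the $a_j$. For any selection, let $y=Y(\sum_j\mathbf 1^{a_j})$, and put

$$B_p=\max\{-y_{N_q}: q\le p,\ q\text{ selected}\}.$$

The first $B_p$ is at most $1$. The sequence $y$ falls by at most $1$ at each selected iteration and does not fall at any other. Hence, for consecutive selected indices $p<p'$,

$$y_k\ge-B_p-1\quad(k\le i_{p'}),\qquad y_k\ge-B_p\quad(N_p\le k\le i_{p'}). \tag{15}$$

Also $y_{N_{p'}}=T_{p'}(y_0,\dots,y_{i_{p'}})$. By (15), it suffices to make $B_p$ bounded.

*Case 1: $\pi^p_j\to0$ for each fixed $j$.* After $p$, select $p'>p$ with $\sum_{j<N_p}\pi^{p'}_j\le2^{-p}$. Then (14) and (15) give $B_{p'}\le B_p+2^{-p}+2^{-p'}$, so $B_p$ is bounded.

*Case 2: for some $j$ and $a>0$, we have $\pi^p_j\ge a$ for infinitely many $p$.* Select those $p$; they satisfy $i_p\ge j$. Then $y_j=0$, so (14) and (15) give

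$$-y_{N_{p'}}\le1+(1-a)(B_p+1).$$

By induction, $B_p\le2/a$. ∎

The next proof prescribes a run and then interpolates it, a device familiar from worst-case examples such as those of [15].

**Lemma 3.5.** Suppose that $\liminf W_i=0$ and $n\ge2$. For any parameters in Step 1, there are a bounded $C^\infty$ function $f$ and a point $x_0$ for which $\inf\|g_k\|>0$.

*Proof.* It suffices to treat $n=2$. Put $\tau=\min\{1,\Delta_0\}$. Choose an integer $A$ with

$$4c_1c_2^{A-1}\le1\le c_2c_1^{A-1},$$

and take $\{a_j\}$ from Lemma 3.4. Start with $x_0=0$ and $f_0=0$.

At iteration $k$ we prescribe $g_k$, after which the algorithm determines $\gamma_k$ and $d_k$. There are two kinds of iteration.

- A *horizontal* iteration has $g_k=(-G_k,0)$ with $G_k>0$, and $s_k=d_k$.
- A *vertical* iteration has $g_k=(0,-\tau)$ and $s_k=\alpha_kd_k$, where $\alpha_k\in\{\beta,\beta^2,\dots\}$. The points $x_k+\beta^id_k$ with $1\ge\beta^i>\alpha_k$ are declared *rejected*. We take $\alpha_k$ so small that $e_k\le2^{-k}$ and $x_{k+1}$ lies strictly below all points rejected so far on its vertical line.

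In both cases we prescribe $f_{k+1}=D_k-e_k$. Thus $f_k=Y_k(e)\le0$ and $D_k\le0$.

Suppose that $f$ has these values and gradients at the iterates and vanishes at the rejected points. A horizontal iteration then has $\rho_k\ge1$ by (10), so $\theta_{k+1}=c_1\theta_k$. A vertical iteration has $\rho_k\le0$, the rejected points violate (2), and $x_{k+1}$ satisfies (2). Hence $\theta_{k+1}=c_2\theta_k$, and the algorithm reproduces the prescribed run.

We now fix the kinds. Put $a_0=-1$. The iterations strictly between $a_{j-1}$ and $a_j$ are first vertical and then horizontal with $G_k=\tau$. Iteration $a_j$ is horizontal with $G_{a_j}=\tau\theta_{a_j}^{-1/2}$. We choose the number of vertical iterations so that

$$c_2/c_1<j^2\theta_{a_j}\le1. \tag{16}$$

This is possible by induction. At the start of the stage, $j^2\theta_{a_{j-1}+1}\in(c_2,4c_1]$, and at least $A-1$ iterations are available. With no vertical iteration, $j^2\theta_{a_j}>1$. With only vertical ones, $j^2\theta_{a_j}\le1$. Each exchange of a horizontal iteration for a vertical one multiplies $\theta_{a_j}$ by $c_2/c_1$, so (16) can be met.

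During the horizontal iterations that precede $a_j$, the numbers $\theta_k$ grow geometrically to $\theta_{a_j}\le j^{-2}$. Their $e_k$ therefore sum to at most $j^{-2}/((c_1-1)\gamma_-)$. It follows that $\sum_{k\notin\{a_j\}}e_k<\infty$. At the remaining iterations, (9) and (16) give

$$e_{a_j}\le\frac1{\gamma_-},\qquad \|s_{a_j}\|\ge\frac{\tau\sqrt{c_2/c_1}}{\gamma_+\,j}.$$

By Lemmas 3.3 and 3.4,

$$0\ge f_k\ge\frac1{\gamma_-}Y_k\Big(\sum_j\mathbf 1^{a_j}\Big)-\sum_{i\notin\{a_j\}}e_i,$$

so $\{f_k\}$ is bounded. Since $\sum1/j=\infty$, the first coordinate of $x_k$ increases to infinity.

The iterates are distinct, and none is a rejected point. Every bounded set contains only finitely many iterates and rejected points. We can therefore choose disjoint closed discs with centres $x_k$ and radii $r_k\le\min\{1,1/\|g_k\|\}$ that contain no rejected point. Let $\chi:R^2\to[0,1]$ be smooth, supported in the unit disc, and equal to $1$ near $0$. The locally finite sum

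$$f(x)=\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)\big(f_k+g_k^T(x-x_k)\big)$$

is smooth and bounded, and it has the required values and gradients. All $\|g_k\|$ are at least $\tau$. ∎

Under (H1) the run cannot escape to infinity. Instead we encode the required function values in the starting point, using the interval-covering argument of one-dimensional dynamics [16].

**Lemma 3.6.** Suppose that $\sup U_k<\infty$. For any $n\ge1$ and any parameters in Step 1, there are a coercive $C^\infty$ function $f$ and a point $x_0$ for which $\inf\|g_k\|>0$.

*Proof.* It suffices to treat $n=1$, since we can add the squares of the other variables and start them at zero.

Let $y=Y(\mathbf 1)$, and let $z_k$ be the largest integer not exceeding $4y_k$ that has the parity of $k$. The $z_k$ lie in a finite set $S$. Moreover, $z_0=0$, $|z_{k+1}-z_k|\ge1$, and

$$R_k(z)\ge4R_k(y)-2=4y_{k+1}+2\ge z_{k+1}+2. \tag{17}$$

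Choose $h\in(0,\Delta_0]$ with

$$(1+\sigma)h^2\le\tfrac14,\qquad h^2\le\varepsilon\min\{\tfrac12,2\delta\}.$$

Inside an interval of length $h$, take disjoint closed intervals $J_s$, $s\in S$, and a point $x_0$ outside them. Inside each $J_s$, take disjoint closed intervals $J_{s,s'}$, $s'\in S\setminus\{s\}$. All these intervals have positive length. Let $T$ map $J_{s,s'}$ affinely onto $J_{s'}$.

For each $N$, the points $x$ with $T^{k-1}(x)\in J_{z_k,z_{k+1}}$ for $1\le k\le N$ form a nonempty compact set, and these sets are nested. Take $x_1$ in their intersection, and put $x_{k+1}=T(x_k)$ for $k\ge1$.

On $J_{s,s'}$, let $f$ be the quadratic that satisfies $f'(x)=\sigma(x-T(x))$ and equals $s$ at the left endpoint. Extend $f$ to a coercive $C^\infty$ function with $f(x_0)=0$ and $f'(x_0)=x_0-x_1$. Then $|f(x_k)-z_k|\le\sigma h^2\le1/4$ for all $k$.

We show by induction that the algorithm generates $\{x_k\}$, with $\theta_k\ge1$ and with $\gamma_k=\sigma$ for $k\ge1$. If this holds up to $k$, then (9) gives $d_k=x_{k+1}-x_k$. By (17), $D_k-f_{k+1}\ge3/2$, while the predicted reduction is at most $1/4$. So the step is accepted and $\theta_k$ increases. Furthermore,

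$$|\varphi|\ge|f_k-f_{k+1}|-\sigma h^2\ge\tfrac14.$$

The value computed in Step 6 is thus at least $\min\{1/2,2\delta\}/h^2\ge1/\varepsilon$, and it is replaced by $\sigma$.

Finally, $|g_k|=\sigma|x_{k+1}-x_k|$ for $k\ge1$. This is bounded away from zero, because consecutive iterates lie in different intervals $J_s$. ∎

**Theorem 3.7.** Consider Algorithm 2.1 with a term satisfying (R1)–(R3).

(i) Suppose that

$$\liminf_{i\to\infty}W_i>0. \tag{18}$$

Then, under (H0) alone, $\sum\|g_k\|\|s_k\|<\infty$, every accumulation point of $\{x_k\}$ is stationary, and

$$\liminf_{k\to\infty}\,(1+\|x_k\|)\,\|g_k\|=0. \tag{19}$$

If $\{x_k\}$ is bounded or $\nabla f$ is uniformly continuous, then $\lim\|g_k\|=0$.

(ii) If (18) fails and $n\ge2$, then $\liminf\|g_k\|>0$ for some bounded $C^\infty$ function and some starting point.

*Proof.* Part (ii) is Lemma 3.5. For (i), inequality (13) gives $\sum W_ie_i\le\Gamma/c$, so $\sum e_k<\infty$ by (18).

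We claim that there are no $\tau,r>0$ such that $\|\nabla f\|\ge\tau$ on the ball $B(x_K,r)$ for infinitely many $K$. Otherwise, take such a $K$ with $\sum_{k\ge K}e_k<\tau r$. While $x_k$ is in this ball, $\|s_k\|\le e_k/\tau$, so the iterates never leave it. They are then bounded and $\inf\|g_k\|>0$. Lemma 3.2(b) now contradicts $e_k\to0$.

The claim excludes a nonstationary accumulation point, and hence gives $g_k\to0$ for bounded iterates. It also excludes $\limsup\|g_k\|>0$ when $\nabla f$ is uniformly continuous.

If (19) failed, there would be $\tau>0$ such that, for all large $k$,

$$\ln(1+\|x_{k+1}\|)-\ln(1+\|x_k\|)\le\frac{\|s_k\|}{1+\|x_k\|}\le\frac{e_k}{\tau}.$$

The iterates would be bounded, so $g_k\to0$, and (19) would hold after all. ∎

**Theorem 3.8.** Consider Algorithm 2.1 with a term satisfying (R1)–(R3), and let $n\ge1$. Then $\liminf\|g_k\|=0$ holds for all $f$ and $x_0$ satisfying (H1) if and only if

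$$\sup_kU_k=\infty. \tag{20}$$

Condition (20) is also sufficient under (H0) when $\nabla f$ is uniformly continuous. It remains necessary if only coercive $C^\infty$ functions are considered.

*Proof.* Necessity is Lemma 3.6. Suppose that (20) holds and $\inf\|g_k\|>0$. Under either hypothesis, Lemmas 3.1 and 3.2(b) give $\underline e=\inf e_k>0$. Lemma 3.3 then yields $f_k\le f_0-c\,\underline e\,U_k$, which contradicts the lower bound on $f$. ∎

The two criteria can be evaluated explicitly for the usual terms.

**Corollary 3.9.** (a) For the term (6),

$$W_i=\prod_{k>i,\ k-m_k\le i}(1-\eta_k). \tag{21}$$

If $m_k\le M$ and $\eta_k\le\eta_{\max}<1$, then $W_i\ge(1-\eta_{\max})^M$, so Theorem 3.7(i) applies to the method of [1]. For $m_k=\min\{k,M\}$ with $M\ge1$, condition (18) is equivalent to $\limsup\eta_k<1$; in particular, it fails for the maximum term. For $m_k=k$, it is equivalent to $\sum\eta_k<\infty$.

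(b) For the term (5), $W_i=1/Q_{i+1}$. Thus (18) is equivalent to $\sup Q_k<\infty$, whereas (20) always holds.

(c) A term with memory $M$ satisfies (18) if and only if there is $\eta\in[0,1)$ such that, for all large $k$ and all $v$,

$$R_k(v)\le\eta\max_{k-M\le j\le k}v_j+(1-\eta)v_k. \tag{22}$$

*Proof.* (a) Let $y=Y(\mathbf 1^i)$ and $k>i$. If $k-m_k\le i$, the maximum in (4) is $0$, so $y_{k+1}=(1-\eta_k)y_k$. Otherwise the maximum is $y_k$, so $y_{k+1}=y_k$. This proves (21), from which the other statements follow.

(b) For $u=\mathbf 1^i$ we have $C_{i+1}=-1/Q_{i+1}$, and all later values of the response equal this number. For $u=\mathbf 1$ we have $U_{k+1}=1+\sum_{j=1}^k1/Q_j$, and $Q_j\le j+1$.

(c) If (22) holds, comparison with the term (6) gives $W_i\ge(1-\eta)^M$ for large $i$. Conversely, suppose that $W_{k-1}\ge W>0$. Then

$$R_k(0,\dots,0,-1)=Y_{k+1}(\mathbf 1^{k-1})\le-W.$$

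Let $m$ be the maximum in (22). By (R1)–(R3),

$$R_k(v)\le R_k(m,\dots,m,v_k)\le m-W(m-v_k),$$

which is (22) with $\eta=1-W$. ∎

Recall that $f$ has the KL property at $\bar x$ if there are a ball $B$ centred at $\bar x$, a number $a>0$, and a continuous concave function $\psi$ on $[0,a)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,a)$, such that

$$\psi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1\qquad\text{whenever }x\in B\text{ and }0<f(x)-f(\bar x)<a.$$

Semi-algebraic $C^1$ functions have this property at every point [17]. The next proof uses the quasi-Fejér argument of [18] and the length estimate of [19]. Splitting into two cases is in the spirit of [10], and measuring the decrease over $M+1$ iterations follows [9].

**Corollary 3.10.** Suppose that (H0) and (18) hold.

(a) If $f$ is convex and has a minimizer, then $x_k$ converges to a minimizer.

(b) Let the term have bounded memory or be of the form (5). If $f$ has the KL property at an accumulation point $\bar x$, then $\sum\|s_k\|<\infty$ and $x_k\to\bar x$.

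*Proof.* (a) For each minimizer $z$, convexity gives $\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\|s_k\|^2$. Also $\sum\|s_k\|^2\le\sum e_k/\gamma_-<\infty$, so $\|x_k-z\|$ converges. There is thus an accumulation point, which is a minimizer by Theorem 3.7. Take it as $z$.

(b) We first find a nonincreasing sequence $V_k\ge f_k$, an integer $P$ and $w>0$ such that, for large $k$,

$$V_k-V_{k+P}\ge w\max\{e_k,\ V_k-f_k\}. \tag{23}$$

For memory $M$, let $V_k=\max_{k-M\le j\le k}f_j$. By (11) and (22),

$$V_k-f_{j+1}\ge(1-\eta)(V_k-f_j)+ce_j\qquad(j\ge k).$$

Iterating for $j=k,\dots,k+M$ gives (23) with $P=M+1$. For (5), take $V_k=C_{k-1}$ and $P=2$. Then (23) follows from $V_k-V_{k+1}=(V_k-f_k)/Q_k$, from (11), and from $\sup Q_k<\infty$.

By (23), $V_k$ and $f_k$ have a common limit, which must be $f(\bar x)$. Put $v_k=V_k-f(\bar x)$, which is positive by (23). Let $k$ be large, with $x_k\in B$.

If $f_k-f(\bar x)\ge v_k/2$, the KL inequality, (23) and concavity give

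$$\|s_k\|\le e_k\,\psi'(v_k/2)\le\frac2w\big[\psi(v_k/2)-\psi(v_{k+P}/2)\big].$$

Otherwise $V_k-f_k>v_k/2$, and (23) gives

$$\sqrt{v_k}-\sqrt{v_{k+P}}\ge\frac w4\sqrt{v_k},\qquad \|s_k\|^2\le\frac{e_k}{\gamma_-}\le\frac{v_k}{w\gamma_-}.$$

In both cases $\|s_k\|\le\Psi(v_k)-\Psi(v_{k+P})$, where $\Psi(v)=C(\psi(v/2)+\sqrt v)$ for a suitable constant $C$.

Choose $K$ large, with $\|x_K-\bar x\|+P\Psi(v_K)$ less than the radius of $B$. Summing the last inequality shows that the iterates remain in $B$ and that $\sum_{k\ge K}\|s_k\|\le P\Psi(v_K)$. ∎

**Corollary 3.11.** Suppose that (H0) holds and $W=\inf_iW_i>0$. Let $\tau>0$ and $\varrho=\Gamma/(cW)$. Suppose that $\nabla f$ has a Lipschitz constant $L\ge\max\{1,\Gamma\}$ on the closed ball with centre $x_0$ and radius $1+\varrho/\tau$. Then $\|g_k\|\le\tau$ for some

$$k\le1+\frac{\varrho L}{c_*\kappa\tau^2}.$$

In particular, for a polynomial of degree $d\ge2$ that is bounded below, the method of [1] needs $O(\tau^{-d})$ iterations as $\tau\to0$, even when its level sets are unbounded.

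*Proof.* Let $\|g_k\|>\tau$ for $k<K$. By (13), $\sum_{k<K}e_k\le\varrho$, so these iterates lie within $\varrho/\tau$ of $x_0$. A unit step along $-g_k$ shows that $\|g_k\|\le\Gamma+L/2\le3L/2$. Hence $\kappa/L$ is safe at each $k<K$. Lemma 3.2(a) gives $(K-1)c_*\kappa\tau^2/L\le\varrho$. For a polynomial of degree $d$, we can take $L=O(\tau^{2-d})$. ∎

**Remark 3.12.** For $n\ge2$, two features of Theorem 3.7 cannot be improved, whatever the term.

First, (H0) alone does not give $\lim\|g_k\|=0$. In the proof of Lemma 3.5, repeat instead a group of $A-1$ horizontal iterations with $G_k=\tau/(k+1)$, followed by one vertical iteration. Then $\theta_k\ge1$ and $\sum e_k<\infty$, so $\{f_k\}$ is bounded by (12). The first coordinate of $x_k$ tends to infinity, so the same interpolation applies. But $\|g_k\|=\tau$ infinitely often.

Second, $\mu_1>0$ is needed even under (H1); see [20] for a related phenomenon in classical trust region methods. Let $x_k$ cycle through the vertices of an equilateral triangle of side $h\le\Delta_0$. Take a smooth coercive $f$ with $f(x_k)=0$ and $g_k=x_k-x_{k+1}$. Then $\varphi=h^2/2$, $\gamma_k=\theta_k=1$ and $\rho_k=0$. With $\mu_1=0$, the algorithm follows this cycle forever.

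## IV. CONCLUSIONS

With a positive acceptance threshold, the method of Yang and Zhou gives $\liminf\|g_k\|=0$ for every continuously differentiable function that is bounded below. Among all terms satisfying (R1)–(R3), this property is characterized for $n\ge2$ by $\liminf W_i>0$. The corresponding property for bounded level sets is characterized in every dimension by $\sup U_k=\infty$. Within bounded memory, the terms (6) with a constant weight below one eventually dominate every term that satisfies the first criterion. We have not decided whether that criterion is also necessary when $n=1$.
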